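# On the Number of Outputs of Convex Surrogate Losses for Ranking under Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how low the noise must be for convex risk minimization to recover a ranking of $n$ items from pairwise preferences. We suppose that pairs are observed almost uniformly and that each preference is wrong with probability at most about $\eta$. We prove that every convex surrogate loss with $k$ outputs per item, decoded in any way, has a worst-case asymptotic excess Pairwise Disagreement of at least $(\eta/\ln n)^{O(k)}-1/n$. We also construct a convex loss, decoded by sorting, whose excess is at most $8(11\eta)^k$. For $\eta\le1/\ln n$ and large $n$, calibration therefore takes $\Theta(1+\ln n/\ln(1/\eta))$ outputs per item. In particular, no fixed noise level, however small, allows a convex loss on scores to be calibrated for all $n$. The lower bound rests on a new principle: on suitable low-noise distributions, each real output of a convex minimizer carries only $O(\ln(1/\eta)+\ln\ln n)$ bits about the ranking.

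## 1 Introduction

Most algorithms that learn from preferences predict one score per item, fit the scores by minimizing a convex loss, and sort them. Calauzènes, Usunier and Gallinari [6] proved that no such loss is calibrated with respect to the Pairwise Disagreement (PD). Their counterexample has cyclic preferences and two optimal rankings, and they proposed to study whether low noise conditions restore calibration. The answer decides whether the inconsistency of convex ranking is confined to ambiguous data or persists on very clean data.

Earlier work gives some reason for optimism. Duchi et al. [8, 9] showed that the usual pairwise losses fail under a low noise condition, but they also found a convex loss on scores that is calibrated on a restricted family of distributions. Ramaswamy et al. [17] gave other such families. In multiclass classification, low noise reduces the number of outputs exponentially [1, 15]. The positive results for ranking, however, constrain how the strengths of different preferences relate to each other. They do not cover the basic condition of bounded noise [14], familiar from noisy sorting [4, 13], which only says that each comparison is rarely wrong.

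On the negative side, Ramaswamy and Agarwal [16] proved that calibration with the PD on *all* distributions takes $\Theta(n^2)$ outputs, whatever the decoding. Calauzènes and Usunier [5] characterized the ranking metrics that have a convex, calibrated loss on scores. Dimension bounds for other targets appear in [10, 19], and [18] gives guarantees for inconsistent quadratic losses. These impossibility proofs rely on distributions with several optimal predictions, which bounded noise excludes.

Our main contribution is the trade-off between noise, dimension and accuracy under bounded noise. With $k$ outputs per item and noise level $\eta$, the smallest asymptotic excess risk of a convex surrogate lies between
$$(\eta/\ln n)^{Ck}-1/n\qquad\text{and}\qquad 8(11\eta)^k ,$$
where $C$ is an absolute constant. The lower bound assumes no smoothness, symmetry or pairwise structure of the loss, and holds for every decoding. It follows that **a bounded number of outputs per item allows calibration if and only if the noise is polynomially small in $n$.** For $\eta\le1/\ln n$ we determine the required number of outputs up to a constant factor. For small constant $\eta$, a factor $\ln\ln n$ remains between our bounds.

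Section 2 sets up the problem. Section 3 states a comparison theorem for low-noise distributions (Theorem 2) and derives what it implies for convex losses. The main results are in Section 4. After the conclusion in Section 5, Section 6 proves Theorem 2.

**Notation** We write $[n]=\{1,\dots,n\}$, and $\mathfrak S_n$ for the permutations of $[n]$. The set of ordered pairs of distinct items is $E$, and $N=|E|/2$. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. Inequalities between vectors, the product $\circ$, and the addition of a scalar to a vector are coordinatewise. The image of a measure $\nu$ by a linear map $G$ is $G\nu$. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are absolute.

## 2 Ranking Framework

We first define the prediction problem and the noise condition, and then explain the plan of the proof.

### 2.1 Framework and Definitions

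There are $n\ge3$ items. A ranking is a permutation $\sigma$, and $\sigma^{-1}(i)$ is the rank of item $i$. We encode $\sigma$ by the vector $\mathbf o^\sigma\in\{0,1\}^E$ with $o^\sigma_{ij}=1$ when $\sigma$ puts $i$ before $j$. A feedback is a single preference $i\to j$, that is, an element of $E$. This is a special case of the directed acyclic graphs of [6, 8], so our lower bound also holds in their setting.

As usual in the study of calibration, we fix a query and consider the distribution $p$ of its feedback. The inner ranking risk for the PD is
$$R(p,\sigma)=\sum_{(i,j)\in E}p(i\to j)\,o^\sigma_{ji},$$
and its minimum over $\sigma$ is $\underline R(p)$.

A *convex surrogate with $d$ outputs* consists of:

- a nonempty convex set $\mathcal C\subseteq\mathbb R^d$;
- a loss $\ell:E\times\mathcal C\to\mathbb R_+$, convex in its second argument;
- a *decoding* $\psi$, which maps each $\mathbf u\in\mathcal C$ to a probability distribution over $\mathfrak S_n$.

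The setting of [6] is $\mathcal C=\mathbb R^n$, with $\psi$ sorting the scores and breaking ties at random. We let $R'(p,\mathbf u)$ be the mean of $R(p,\sigma)$ for $\sigma\sim\psi(\mathbf u)$. For $\mathbf v\in\mathbb R_+^E$, and in particular for a distribution, we set
$$L(\mathbf v,\mathbf u)=\sum_{e\in E}v_e\,\ell(e,\mathbf u),\qquad \underline L(\mathbf v)=\inf_{\mathbf u\in\mathcal C}L(\mathbf v,\mathbf u).$$

For $0<\eta\le1/4$, let $\mathcal P_\eta$ be the set of distributions that satisfy the low noise condition

**(N)** $\qquad\exists\sigma\in\mathfrak S_n\ \text{ such that }\ \forall e\in E,\quad |N\,p(e)-o^\sigma_e|\le\eta .$

Thus every pair is observed with nearly the same frequency, and is ordered as in $\sigma$ with probability at least $1-\eta$. The ranking $\sigma$ is the unique optimal one. If $\operatorname{inv}(\sigma,\sigma')$ is the number of pairs on which $\sigma$ and $\sigma'$ disagree, then
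$$\frac{\operatorname{inv}(\sigma,\sigma')}{2N}\le R(p,\sigma')-\underline R(p)\le\frac{5\operatorname{inv}(\sigma,\sigma')}{4N}.\tag{1}$$
The excess risk is therefore the fraction of misordered pairs, up to a constant factor.

### 2.2 Outline of the Analysis

The lower bounds of [10, 16] use the fact that a minimizer remains optimal on an affine space of distributions of codimension at most $d$. One such space cannot give a superlinear bound here. Every tournament has a Hamiltonian path, and fixing the $2(n-1)$ probabilities along a Hamiltonian path of the majority relation leaves at most one ranking compatible with **(N)**.

We therefore compare all $n!$ rankings at once. To each ranking we attach a random low-noise distribution. We show that, seen through any $d$ linear statistics, it is dominated by a single random distribution that does not depend on the ranking. Convexity transfers this domination from linear statistics to minimizers, and a counting argument concludes.

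## 3 An Information Bound for Convex Losses

This section defines the quantity that we bound, states the domination theorem, and proves the transfer to convex losses.

### 3.1 Calibration and Asymptotic Regret

Let $\mathcal M_\ell(p,\delta)=\{\mathbf u\in\mathcal C: L(p,\mathbf u)-\underline L(p)<\delta\}$ be the set of near-optimal predictions.

**Definition 1.** *The asymptotic regret of a surrogate at noise level $\eta$ is*
$$\operatorname{Reg}_\eta(\ell,\psi)=\sup_{p\in\mathcal P_\eta}\ \lim_{\delta\to0}\ \sup_{\mathbf u\in\mathcal M_\ell(p,\delta)}\big(R'(p,\mathbf u)-\underline R(p)\big).$$
*The surrogate is calibrated on $\mathcal P_\eta$ if this regret is zero.*

This is the calibration of [6, 16], restricted to $\mathcal P_\eta$. A positive regret is an excess risk that can remain with unlimited data and an unrestricted model.

### 3.2 Low-Noise Distributions through Few Linear Statistics

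It is convenient to use unnormalized weights $\mathbf v$, with associated distribution $p_{\mathbf v}=\mathbf v/\sum_ev_e$. Put
$$\gamma=\eta/12,\qquad K=(\ln n)/\eta,\qquad \mathcal B_\sigma=\{\mathbf v:\ \mathbf o^\sigma+\gamma\le\mathbf v\le\mathbf o^\sigma+6\gamma\}.$$
The total weight of $\mathbf v\in\mathcal B_\sigma$ lies in $[N,(1+\eta)N]$. Hence $p_{\mathbf v}\in\mathcal P_\eta$, with optimal ranking $\sigma$.

**Theorem 2.** *Let $n$ be larger than an absolute constant, $K\le n$, and $n\le d\le n\ln n$. There are probability measures $\nu_\sigma$ on $\mathcal B_\sigma$, for $\sigma\in\mathfrak S_n$, and a probability measure $\nu$ on $[\gamma,\infty)^E$, such that for every $\sigma$ and every linear map $G:\mathbb R^E\to\mathbb R^d$,*
$$G\nu_\sigma\le K^{O(d)}\,G\nu .$$

We prove this in Section 6. The inequality holds on every Borel set and for every $G$, even one chosen with knowledge of $\sigma$. This uniformity is needed because the statistics that a convex loss uses depend on the location of its minimizer.

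### 3.3 The Implication of Convexity on Minimizers

**Theorem 3.** *Under the conditions of Theorem 2, if a convex surrogate with $d$ outputs has $\operatorname{Reg}_\eta(\ell,\psi)<\varepsilon$, then*
$$n!\le K^{O(d)}(1+2\varepsilon n)^n .$$

The proof computes the density of a randomly perturbed minimizer, a device that comes from objective perturbation in differential privacy [7].

*Proof.* *Uniformity.* There is $\delta>0$ such that, for all $\sigma$, all $\mathbf v\in\mathcal B_\sigma$ and all $\mathbf u\in\mathcal C$,
$$L(\mathbf v,\mathbf u)-\underline L(\mathbf v)<\delta\ \Longrightarrow\ R'(p_{\mathbf v},\mathbf u)-\underline R(p_{\mathbf v})<\varepsilon.\tag{2}$$
Otherwise, compactness gives $\mathbf v_t\to\mathbf v$ in some $\mathcal B_\sigma$, and predictions $\mathbf u_t$ whose surrogate excess at $\mathbf v_t$ tends to $0$ while their ranking excess is at least $\varepsilon$. The values $\ell(e,\mathbf u_t)$ are bounded because $\mathbf v_t\ge\gamma$. The concave function $\underline L$ is continuous on $(0,\infty)^E$. So $(\mathbf u_t)$ is a minimizing sequence for $\mathbf v$ whose ranking excess is at least $\varepsilon-o(1)$, a contradiction.

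*Smoothing.* The infimum of a convex function on $\mathcal C$ equals its infimum on the relative interior. By compactness, some polytope $\mathcal C_0$ in this relative interior contains a $\delta/2$-minimizer of $L(\mathbf v,\cdot)$ for every $\mathbf v\in[\gamma,2]^E$. On $\mathcal C_0$ the losses have a common Lipschitz constant $\beta$. Let $\pi$ be the Euclidean projection onto $\mathcal C_0$. The function
$$\mathbf u\mapsto\min_{\mathbf u'\in\mathcal C_0}\big(\ell(e,\mathbf u')+\beta\|\mathbf u-\mathbf u'\|\big)$$
is convex on $\mathbb R^d$, equals $\ell(e,\cdot)$ on $\mathcal C_0$, and is at least $\ell(e,\pi(\mathbf u))$.

Convolve it with a narrow symmetric smooth kernel and add a small multiple of $\|\mathbf u\|^2$. The result $\tilde\ell(e,\cdot)$ is smooth and strongly convex, is still at least $\ell(e,\pi(\cdot))$, and is as close as we wish to $\ell(e,\cdot)$ on $\mathcal C_0$. Let $\tilde L$ be the corresponding risk, and let $\mathbf u(\mathbf v,\mathbf b)$ solve $\nabla_{\mathbf u}\tilde L(\mathbf v,\mathbf u)=\mathbf b$. For all $\mathbf b$ in a small enough closed ball around $0$ and all $\mathbf v\in[\gamma,2]^E$, the point $\pi(\mathbf u(\mathbf v,\mathbf b))$ satisfies the premise of (2).

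*Densities.* Draw $\mathbf b$ uniformly from this ball, and let $\kappa$ be its density. The gradient of $\tilde L(\mathbf v,\cdot)$ is a diffeomorphism of $\mathbb R^d$, so $\mathbf u(\mathbf v,\mathbf b)$ has density
$$\kappa\big(G(\mathbf u)\mathbf v\big)\,\det\nabla^2\tilde L(\mathbf v,\mathbf u),$$
where $G(\mathbf u)$ has columns $\nabla\tilde\ell(e,\mathbf u)$.

Let $H(\mathbf u)$ be the value of this determinant when all weights equal $\gamma$. Since every $\tilde\ell(e,\cdot)$ is convex, the determinant is at least $H(\mathbf u)$ when $\mathbf v\ge\gamma$, and at most $(2/\gamma)^dH(\mathbf u)$ when $\mathbf v\le2$. Let $\mu_\sigma$ and $\mu$ be the laws of $\mathbf u(\mathbf v,\mathbf b)$ for $\mathbf v\sim\nu_\sigma$ and $\mathbf v\sim\nu$. Applying Theorem 2 to $G(\mathbf u)$, separately for each $\mathbf u$, gives
$$\mu_\sigma\le K^{O(d)}\mu.\tag{3}$$

*Counting.* Let $U_\sigma$ be the compact set of values of $\mathbf u(\mathbf v,\mathbf b)$ with $\mathbf v\in\mathcal B_\sigma$, so that $\mu_\sigma(U_\sigma)=1$. If $\mathbf u\in U_\sigma$, then by (1) and (2) a ranking drawn from $\psi(\pi(\mathbf u))$ disagrees with $\sigma$ on at most $2\varepsilon N$ pairs on average. By the triangle inequality, $U_\sigma\cap U_{\sigma'}\ne\emptyset$ implies $\operatorname{inv}(\sigma,\sigma')\le D=\lfloor2\varepsilon n^2\rfloor$.

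A permutation is determined by its inversion table, so at most $\binom{D+n}{n}\le e^n(1+2\varepsilon n)^n$ rankings are within distance $D$ of a given one. This bounds the number of sets $U_\sigma$ that contain any one point. By (3), and since $d\ge n$,
$$n!\le K^{O(d)}\sum_\sigma\mu(U_\sigma)\le K^{O(d)}(1+2\varepsilon n)^n.\qquad\square$$

## 4 The Trade-off between Noise, Outputs and Regret

We can now state the main result.

**Theorem 4.** *There is an absolute constant $C$ such that the following holds for all $n\ge3$, $0<\eta\le1/4$ and integers $k\ge1$.*

*(i) Every convex surrogate with at most $kn$ outputs satisfies*
$$\operatorname{Reg}_\eta(\ell,\psi)\ge\Big(\frac{\eta}{\ln n}\Big)^{Ck}-\frac1n .$$

*(ii) There is a smooth, strongly convex surrogate with $kn$ outputs, decoded by sorting $n$ of them, with $\operatorname{Reg}_\eta(\ell,\psi)\le8(11\eta)^k$. It is calibrated on $\mathcal P_\eta$ if $2n(11\eta)^k<1$.*

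*Proof of (i).* Note that $K>4$. For a large enough $C$, the claim is empty if $n$ is bounded, if $K>n$, or if $k>\ln n$. Otherwise, add unused outputs so that $d=kn$, and apply Theorem 3 to any $\varepsilon>\operatorname{Reg}_\eta(\ell,\psi)$. Since $n!\ge(n/e)^n$, we get $1+2\varepsilon n\ge nK^{-O(k)}$, and the claim follows.

*Proof of (ii).* We estimate the ranks by counting defeats, and refine the estimates by counting again among items with close estimates. Such refinements are used as multistage algorithms in noisy sorting [13]. Here we place all the stages in one convex loss.

Let $\Delta_t=n(11\eta)^t$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and to $0$ outside $(-3,3)$. For $\mathbf s\in\mathbb R^n$, write $\chi_{ij}=\chi((s_i-s_j)/\Delta_{t-1})$ and define
$$F_t(e,\mathbf s)_i=\sum_{j\ne i}\Big(\chi_{ij}\,N\,\mathbf 1[e=(j,i)]+(1-\chi_{ij})\,\mathbf 1[s_i>s_j]\Big).$$
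This is a smooth function of $\mathbf s$. For $p\in\mathcal P_\eta$, its mean $\bar F_t(\mathbf s)$ over $e\sim p$ lies in $[0,2n]^n$.

Let $\sigma$ be optimal for $p$, put $r_i=\sigma^{-1}(i)-1$, and suppose that $\|\mathbf s-\mathbf r\|_\infty\le\Delta_{t-1}$. If $\chi_{ij}<1$, then $\mathbf 1[s_i>s_j]=o^\sigma_{ji}$. If $\chi_{ij}>0$, then $|r_i-r_j|\le5\Delta_{t-1}$, which holds for at most $10\Delta_{t-1}$ items $j\neq i$. By **(N)**,
$$\|\mathbf s-\mathbf r\|_\infty\le\Delta_{t-1}\ \Longrightarrow\ \|\bar F_t(\mathbf s)-\mathbf r\|_\infty\le\tfrac{10}{11}\Delta_t.\tag{4}$$

Take blocks $\mathbf u^1,\dots,\mathbf u^k\in[0,2n]^n$, set $\mathbf u^0=0$, and define
$$\ell_t(e,\mathbf u)=\sum_{t'\le t}\theta_{t'}\,\|\mathbf u^{t'}-F_{t'}(e,\mathbf u^{t'-1})\|^2 .$$
We choose the $\theta_t>0$ inductively so that two properties hold. First, the Hessian of $\ell_t$ in the first $t$ blocks is uniformly positive definite. Second, for every $p\in\mathcal P_\eta$, the last block of the minimizer is within $\frac{10}{11}\Delta_t$ of $\mathbf r$ in the maximum norm. For $t=1$, both hold with $\theta_1=1$, by (4).

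For $t>1$, the Hessian of the new term in a direction $\mathbf h$ is
$$2\theta_t\|\mathbf h^t-DF_t\,\mathbf h^{t-1}\|^2$$
plus $\theta_t$ times a bounded quadratic form in $\mathbf h^{t-1}$. The first property therefore persists for small $\theta_t$.

The mean of the new term is $\theta_t\|\mathbf u^t-\bar F_t(\mathbf u^{t-1})\|^2$ plus $\theta_t$ times a bounded function of $\mathbf u^{t-1}$. So the minimizer has $\mathbf u^t=\bar F_t(\mathbf u^{t-1})$. By strong convexity, its earlier blocks tend to the minimizer for $\ell_{t-1}$ as $\theta_t\to0$, uniformly in $p$. For small $\theta_t$ we thus have $\|\mathbf u^{t-1}-\mathbf r\|_\infty\le\Delta_{t-1}$, and (4) gives the second property.

Use the loss $\ell_k$, and sort the items by increasing $u^k_i$. Near-minimizers satisfy $\|\mathbf u^k-\mathbf r\|_\infty\le\Delta_k$, so they misorder only pairs whose ranks differ by at most $2\Delta_k$. There are at most $2n\Delta_k$ such pairs, and none if $2\Delta_k<1$. Inequality (1) concludes. $\square$

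**Corollary 5.** *Let $k^*(n,\eta)$ be the least integer $k\ge1$ for which some convex surrogate with $kn$ outputs is calibrated on $\mathcal P_\eta$. For $\eta\le1/121$,*
$$\frac{c\,\ln n}{\ln(1/\eta)+\ln\ln n}\ \le\ k^*(n,\eta)\ \le\ 1+\frac{2\ln(2n)}{\ln(1/\eta)} ,$$
*and the lower bound holds for all $\eta\le1/4$. In particular, $k^*=\Theta(1+\ln n/\ln(1/\eta))$ when $\eta\le\min(1/121,1/\ln n)$. Moreover, $k^*(n,\eta_n)$ stays bounded as $n\to\infty$ if and only if $\eta_n\le n^{-\Omega(1)}$.*

*Proof.* By (i), calibration forces $K^{Ck}\ge n$. If $\eta\le1/121$, then $11\eta\le\sqrt\eta$, and (ii) gives the upper bound. $\square$

For a fixed noise level, every convex loss on scores thus misorders a fraction $(\ln n)^{-O(1)}$ of the pairs on some distribution satisfying **(N)**, once $n$ is large. This covers pairwise losses such as the hinge, exponential and Bradley–Terry losses, as well as all listwise convex losses. Replacing the sort by another decoding does not remove this error.

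**Remark 1.** *The lower bound also holds when pairs are drawn exactly uniformly, if the annotator may occasionally return the empty graph. In the proof of Theorem 3, give the empty feedback the fixed weight $\eta N$. For $\mathbf v\in\mathcal B_\sigma$, the normalized weights then describe uniform sampling with a correct answer of probability at least $1-2\eta$. The left inequality of (1) still holds, and the added term of the risk does not depend on $\mathbf v$, so the proof is unchanged.*

## 5 Conclusion

Bounded noise does not reconcile convexity with scoring. A convex loss needs an unbounded number of outputs per item unless the noise vanishes polynomially in $n$. Extra outputs do help, and for $\eta\le1/\ln n$ our bounds agree on how much: the regret decays as $\eta^{\Theta(k)}$ until it is polynomially small in $n$.

Several questions remain. For small constant $\eta$, we place the total number of outputs between $n\ln n/\ln\ln n$ and $n\ln n$, and we do not close this gap. The loss of Theorem 4 is poorly conditioned, and we make no claim about its sample complexity. Finally, our lower bound concerns losses of a single feedback. It does not cover losses that first aggregate several feedbacks for the same query [9].

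## 6 Proof of Theorem 2

We build the measures, establish four lemmas, and then combine them. Throughout this section we work with $\mathbf x=\mathbf v-\gamma$, so that $\nu$ must be supported on $\mathbb R_+^E$. We use four known facts.

* **(F1)** [2] A section of $[-\frac12,\frac12]^E$ by a subspace of codimension $d$ has volume at most $2^{d/2}$.
* **(F2)** (Geometric Brascamp–Lieb inequality [2].) If unit vectors $\boldsymbol\theta_e\in\mathbb R^d$ and numbers $c_e>0$ satisfy $\sum c_e\boldsymbol\theta_e\boldsymbol\theta_e^\top=I$, then $\int\prod f_e(\langle\boldsymbol\theta_e,\cdot\rangle)^{c_e}\le\prod(\int f_e)^{c_e}$ for all integrable $f_e\ge0$.
* **(F3)** (Bézout.) A system of $b$ equations of degree at most two in $b$ unknowns has at most $2^b$ solutions with invertible Jacobian.
* **(F4)** [11, Chapter 6] A centered polynomial $Z$ of degree at most two in Gaussian variables, with standard deviation at most $s$, satisfies $\mathbb P(|Z|>ts)\le Ce^{-ct}$.

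**The low-noise measures.** We compare two ranks through polynomial fingerprints of their binary prefixes, a standard idea in communication complexity [12]. Let $B=\lceil\log_2n\rceil$, let $q$ be a prime in $[B^2/\gamma,2B^2/\gamma]$, and put $\mathcal S=[B]\times\mathbb F_q$ and $J=|\mathcal S|=Bq$. Then $\ln n\le J$, $1/\gamma\le J$, and $J=K^{O(1)}=n^{O(1)}$.

Fix $\sigma$. Let $\beta_1,\dots,\beta_B$ be the binary digits of $\sigma^{-1}(i)-1$, the most significant first. For $s=(l,a)\in\mathcal S$, the *label* of $(i,s)$ is
$$\Big(\sum_{l'<l}\beta_{l'}a^{l'-1},\ \beta_l\Big)\in\mathbb F_q\times\{0,1\}.$$
Set $c^s_{ij}=1$ if the labels of $(i,s)$ and $(j,s)$ have the same first component and have second components $0$ and $1$ respectively. Set $c^s_{ij}=0$ otherwise.

Consider the first digit at which the ranks of $i$ and $j$ differ. Earlier values of $l$ contribute nothing to $\sum_sc^s_{ij}$. This digit contributes $q\,o^\sigma_{ij}$. Each later digit contributes at most $B$, because the two polynomials are then distinct. Hence
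$$o^\sigma_{ij}\le\frac1q\sum_sc^s_{ij}\le o^\sigma_{ij}+\gamma .\tag{5}$$

For $\mathbf w\in\mathbb R^{[n]\times\mathcal S}$, define
$$Q_{ij}(\mathbf w)=\frac1q\sum_sc^s_{ij}w_{is}w_{js},\qquad \mathbf m(\mathbf w)=\gamma+\mathbf Q(\mathbf w).$$
Under $\nu_\sigma$, we let $\mathbf x=\mathbf m(\mathbf w)+\boldsymbol\xi$, where $\mathbf w$ is uniform on $[1,1+\gamma]^{[n]\times\mathcal S}$ and $\boldsymbol\xi$ is independent and uniform on $[-\gamma/4,\gamma/4]^E$. By (5), $\gamma+\mathbf x\in\mathcal B_\sigma$.

For $\mathbf g\in\mathbb R^E$, write $\langle\mathbf g,\mathbf Q(\mathbf w)\rangle=\mathbf w^\top A_{\mathbf g}\mathbf w$ with $A_{\mathbf g}$ symmetric. Its only nonzero entries are $(g_{ij}c^s_{ij}+g_{ji}c^s_{ji})/2q$, at positions $((i,s),(j,s))$ with $i\ne j$. Since $J\le q^2$,
$$A_{\mathbf g}\text{ has zero diagonal},\qquad\|A_{\mathbf g}\|_F\le\|\mathbf g\|.\tag{6}$$

**The reference measure.** We take $\nu=\frac12(\nu_0+\nu_1)$. Under $\nu_0$, the ranking $\sigma$ is uniform and $\mathbf x=\mathbf m(\mathbf w)+2\boldsymbol\xi$. Under $\nu_1$, we generate $\mathbf x$ without reference to any ranking:

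1. Choose uniformly a *description*, that is, a set $F\subseteq[n]\times\mathcal S$ with $|F|\le3d$ together with a label for each element of $F$.
2. Choose $\mathbf w$ uniformly in $[-1,2J+1]^F$, with zeros outside $F$. The description suffices to compute $\mathbf m(\mathbf w)$.
3. Draw $\mathbf t$ with independent Gamma coordinates of mean $1$ and shape $\alpha$. Return $\mathbf x=\mathbf m(\mathbf w)\circ\mathbf t$ if $\mathbf m(\mathbf w)>0$, and $\mathbf x=\mathbf t$ otherwise.

Here $\alpha=J^{-C_0}$, for an absolute constant $C_0$ fixed at the end. The number of descriptions is at most
$$(2q)^{3d}\sum_{b\le3d}\binom{nJ}{b}\le(2qJ)^{3d}(1+1/J)^{nJ}=J^{O(d)}.\tag{7}$$

Every linear map to $\mathbb R^d$ factors through a $d\times|E|$ matrix with orthonormal rows, and inequalities between measures pass to images. So we fix such a matrix $G$, a ranking $\sigma$ and a point $\mathbf z\in\mathbb R^d$. We write $g_\sigma,g_0,g_1$ for the densities of $G\mathbf x$ at $\mathbf z$ under $\nu_\sigma,\nu_0,\nu_1$, defined by integration over $\{G\mathbf x=\mathbf z\}$. We shall compare both $g_\sigma$ and $g_1$ with the inverse of
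$$\Psi(\mathbf w)=\det\big(I+G\,D\mathbf m(\mathbf w)\,D\mathbf m(\mathbf w)^\top G^\top\big)^{1/2},$$
where the Jacobian $D\mathbf m(\mathbf w)$ is linear in $\mathbf w$. The first lemma is the upper estimate.

**Lemma 6.** *If $g_\sigma>g_0$, there are $\mathbf w^*\in[1,1+\gamma]^{[n]\times\mathcal S}$ and $\mathbf x^*\in[\gamma/2,2]^E$ such that*
$$G\mathbf x^*=\mathbf z,\qquad\|\mathbf x^*-\mathbf m(\mathbf w^*)\|^2=O(d\ln n),\qquad g_\sigma\le g_0+J^{O(d)}/\Psi(\mathbf w^*).$$

*Proof.* The density $f$ of $G\boldsymbol\xi$ is even and log-concave, so it is largest at $0$. By (F1), $f(0)\le J^{O(d)}$. Its support lies in a cube of side $n$, so $f(0)\ge n^{-d}$. Call $\boldsymbol\zeta\in\mathbb R^d$ *central* if $f(\boldsymbol\zeta)\ge4^{-d}(n!)^{-2}f(0)$.

At a non-central point, the density of $2G\boldsymbol\xi$ is
$$2^{-d}f(\boldsymbol\zeta/2)\ge2^{-d}\sqrt{f(\boldsymbol\zeta)f(0)}\ge n!\,f(\boldsymbol\zeta).$$
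Let $W$ be the set of $\mathbf w\in[1,1+\gamma]^{[n]\times\mathcal S}$ for which $\mathbf z-G\mathbf m(\mathbf w)$ is central. Since $g_\sigma=\mathbb E f(\mathbf z-G\mathbf m(\mathbf w))$, we obtain
$$g_\sigma\le g_0+J^{O(d)}\,\mathbb P(W).\tag{8}$$
In particular $\mathbb P(W)>0$.

We claim that every central $\boldsymbol\zeta$ equals $G\bar{\boldsymbol\xi}$ for some $\bar{\boldsymbol\xi}\in[-\gamma/4,\gamma/4]^E$ with $\|\bar{\boldsymbol\xi}\|^2=O(d\ln n)$. By the Cauchy–Binet formula, some $d$ columns of $G$ have a determinant of absolute value $\delta_0\ge n^{-d}$. Let $\boldsymbol\xi'$ be the vector of the other coordinates of $\boldsymbol\xi$. The event that $\boldsymbol\xi'$ extends to a solution of $G\boldsymbol\xi=\boldsymbol\zeta$ in the cube is convex. Its probability is
$$\pi_0=f(\boldsymbol\zeta)(\gamma/2)^d\delta_0\ge n^{-O(d)}.$$
Let $\mathbf a$ be the conditional mean of $\boldsymbol\xi'$ on this event. Jensen's inequality and Hoeffding's lemma give
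$$\pi_0e^{\|\mathbf a\|^2}\le\mathbb Ee^{\langle\mathbf a,\boldsymbol\xi'\rangle}\le e^{\|\mathbf a\|^2/2},$$
so $\|\mathbf a\|^2=O(d\ln n)$. By convexity, $\mathbf a$ extends to a solution in the cube, and the $d$ new coordinates add at most $d$ to its squared norm. This proves the claim.

Consequently, $G\mathbf m(W)$ lies in a ball of radius $O(\sqrt{d\ln n})$. A ball of radius $r$ in $\mathbb R^b$ has volume at most $(2\pi er^2/b)^{b/2}$, so every coordinate projection of this ball has volume at most $J^{O(d)}$.

By Cauchy–Binet again, $\Psi(\mathbf w)$ is at most the sum of the absolute values of all square minors of $G\,D\mathbf m(\mathbf w)$, the empty minor included. There are $\binom{nJ+d}{d}=J^{O(d)}$ of them. Take a minor of order $b$, and fix the coordinates of $\mathbf w$ outside its columns. The minor is then the Jacobian determinant of a quadratic map of $\mathbb R^b$. By the area formula and (F3), the expectation of its absolute value times $\mathbf 1_W$ is at most $(2/\gamma)^bJ^{O(d)}$.

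Summing gives $\mathbb E[\mathbf 1_W\Psi]\le J^{O(d)}$. So some $\mathbf w^*\in W$ satisfies $\mathbb P(W)\le J^{O(d)}/\Psi(\mathbf w^*)$. Apply the claim to $\mathbf z-G\mathbf m(\mathbf w^*)$, put $\mathbf x^*=\mathbf m(\mathbf w^*)+\bar{\boldsymbol\xi}$, and use (8). $\square$

Next we replace $\mathbf w^*$ by a vector that involves only $3d$ labels. If $\mathbf m$ were linear, Carathéodory's theorem would give a sparse vector with the same statistics. For our quadratic map, (6) lets us charge the second-order terms to the residual $\mathbf x-\mathbf m(\mathbf w)$. Put $M=4J^2$.

**Lemma 7.** *Given $\mathbf w^*,\mathbf x^*$ as in Lemma 6, there are $\mathbf w^\circ\ge0$ and $\mathbf x^\circ\in[\gamma/2,M+1]^E$ such that $\mathbf w^\circ$ has at most $3d$ nonzero coordinates, $\sum_sw^\circ_{is}\le2J$ for all $i$, and*
$$G\mathbf x^\circ=\mathbf z,\qquad\|\mathbf x^\circ-\mathbf m(\mathbf w^\circ)\|^2\le J^{O(1)}d,\qquad\Psi(\mathbf w^\circ)\le J^{O(d)}\Psi(\mathbf w^*).$$

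*Proof.* Let $S=I+G\,D\mathbf m(\mathbf w^*)D\mathbf m(\mathbf w^*)^\top G^\top$ and $\hat G=S^{-1/2}G$. Then $\|\hat G\|_F^2\le d$ and $\|\hat G\,D\mathbf m(\mathbf w^*)\|_F^2\le d$.

Consider the compact set of pairs $(\mathbf w,\mathbf x)$ such that $\mathbf w\ge0$, $\sum_sw_{is}=\sum_sw^*_{is}$ for all $i$, $\mathbf x\in[\gamma/2,M+1]^E$ and $G\mathbf x=\mathbf z$. On this set, $\gamma\le\mathbf m(\mathbf w)\le M$ and $\|\mathbf w\|^2\le4J^2n$. For a parameter $\Lambda\ge1$, let $(\mathbf w^\circ,\mathbf x^\circ)$ minimize
$$\Phi(\mathbf w,\mathbf x)=\sum_e\min\Big\{(x_e-m_e(\mathbf w))^2,\frac{\gamma^2}{16}\Big\}+\|\hat G\,D\mathbf m(\mathbf w)\|_F^2-\Lambda\|\mathbf w\|^2 .$$
Comparison with $(\mathbf w^*,\mathbf x^*)$ shows that at the minimizer,
$$\text{the first two terms of }\Phi\text{ are }O(\Lambda J^2d).\tag{9}$$

Let $F$ be the support of $\mathbf w^\circ$. Let $\Pi$ be the projection onto the coordinates $e$ with $|x^\circ_e-m_e(\mathbf w^\circ)|<\gamma/4$. For these coordinates, $x_e^\circ$ is interior to $[\gamma/2,M+1]$. Put $\mathbf g=\Pi(\mathbf x^\circ-\mathbf m(\mathbf w^\circ))$ and
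$$V=\Big\{\mathbf h\in\mathbb R^F:\ \sum_sh_{is}=0\ \text{ for all } i,\quad G\,\Pi\,D\mathbf m(\mathbf w^\circ)\mathbf h=0\Big\}.$$
This subspace has codimension at most $n+d\le2d$ in $\mathbb R^F$.

For $\mathbf h\in V$ and small $|t|$, the pair $(\mathbf w^\circ+t\mathbf h,\ \mathbf x^\circ+t\,\Pi\,D\mathbf m(\mathbf w^\circ)\mathbf h)$ is feasible. Its value of $\Phi$ is at most a constant plus
$$\|\mathbf g-t^2\Pi\mathbf Q(\mathbf h)\|^2+\|\hat G\,D\mathbf m(\mathbf w^\circ+t\mathbf h)\|_F^2-\Lambda\|\mathbf w^\circ+t\mathbf h\|^2,$$
with equality at $t=0$. The coefficient of $t^2$ is therefore nonnegative:
$$\Lambda\|\mathbf h\|^2\le-2\,\mathbf h^\top A_{\mathbf g}\mathbf h+\|\hat G\,D\mathbf m(\mathbf h)\|_F^2 .$$

We sum this inequality over an orthonormal basis of $V$. By (6), the trace of $A_{\mathbf g}$ on $V$ is the opposite of its trace on the orthogonal complement of $V$ in $\mathbb R^F$. Its absolute value is thus at most $\sqrt{2d}\,\|\mathbf g\|$. The last term equals $4\sum_{\hat{\mathbf g}}\|A_{\hat{\mathbf g}}\mathbf h\|^2$, where $\hat{\mathbf g}$ runs over the rows of $\hat G$, so it contributes at most $4\|\hat G\|_F^2\le4d$. With (9), we get
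$$\Lambda\dim V=O(\sqrt\Lambda\,Jd).$$

Take $\Lambda$ to be a large absolute multiple of $J^2$. Then $\dim V\le d$, so $|F|\le3d$. The bound on the residual follows from (9), because each of its coordinates is at most $M+1$ in absolute value. Finally, $S^{-1}\preceq I$ and the arithmetic–geometric mean inequality give
$$\Psi(\mathbf w^\circ)^2/\Psi(\mathbf w^*)^2\le\big(1+\|\hat G\,D\mathbf m(\mathbf w^\circ)\|_F^2/d\big)^d\le J^{O(d)}.\qquad\square$$

A single sparse vector has no mass under $\nu_1$, so we enlarge it to a set of the right volume. Put $\rho=5J^2$, and let $F$ still denote the support of $\mathbf w^\circ$.

**Lemma 8.** *There is a set $W^\circ\subseteq[-1,2J+1]^F$ of volume at least $J^{-O(d)}/\Psi(\mathbf w^\circ)$ with the following property. For every $\mathbf w\in W^\circ$ there is $\mathbf x$ such that*
$$G\mathbf x=\mathbf z,\qquad\mathbf x,\mathbf m(\mathbf w)\in[1/\rho,\rho]^E,\qquad\|\mathbf x-\mathbf m(\mathbf w)\|^2\le J^{O(1)}d .$$

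*Proof.* Let $T$ consist of the columns of $G\,D\mathbf m(\mathbf w^\circ)$ indexed by $F$, and put $\Sigma=(I+T^\top T)^{-1}$. Let $\mathbf h\in\mathbb R^F$ be a centered Gaussian vector with covariance $\tau^2\Sigma$, where $\tau=c\gamma/(J\ln n)$ and $c$ is small. Its density is at most $\tau^{-3d}\Psi(\mathbf w^\circ)$. Write
$$\mathbf m(\mathbf w^\circ+\mathbf h)=\mathbf m(\mathbf w^\circ)+\bar{\mathbf Q}+\boldsymbol\Delta,\qquad\bar{\mathbf Q}=\mathbb E\,\mathbf Q(\mathbf h),\qquad\boldsymbol\Delta=D\mathbf m(\mathbf w^\circ)\mathbf h+\mathbf Q(\mathbf h)-\bar{\mathbf Q}.$$
Below, $A_{\mathbf g}$ is restricted to $F$.

The matrix $I-\Sigma$ has rank at most $d$ and operator norm at most $1$. By (6),
$$|\langle\mathbf g,\bar{\mathbf Q}\rangle|=\tau^2|\operatorname{tr}(A_{\mathbf g}(I-\Sigma))|\le\tau^2\sqrt d\,\|\mathbf g\|,$$
so $\|\bar{\mathbf Q}\|^2\le d$. We also have $\|\bar{\mathbf Q}\|_\infty\le J\tau^2\le\gamma/8$.

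By (6) and $\Sigma\preceq I$, the variance of $\langle\mathbf g,\mathbf Q(\mathbf h)\rangle$ is at most $2\tau^4\|\mathbf g\|^2$. Each row of $D\mathbf m(\mathbf w^\circ)$ has norm at most $4J$. The vector $T\mathbf h$ has covariance at most $\tau^2I$, and the columns of $G$ have norm at most $1$. Hence every coordinate of $\mathbf h$, $\boldsymbol\Delta$, $G\boldsymbol\Delta$ and $G^\top G\boldsymbol\Delta$ is a centered polynomial of degree at most two with standard deviation $O(J\tau)$. By (F4) and a union bound, all these $O(n^2)$ coordinates are at most $\gamma/8$ in absolute value with probability at least $1/2$.

Let $W^\circ$ be the set of points $\mathbf w=\mathbf w^\circ+\mathbf h$ in this event. The bound on the density of $\mathbf h$ gives the bound on its volume. For such a point, take
$$\mathbf x=\mathbf x^\circ+\boldsymbol\Delta-G^\top G\boldsymbol\Delta .$$
Then $G\mathbf x=\mathbf z$, and the coordinates of $\mathbf x$ and $\mathbf m(\mathbf w)$ lie in $[\gamma/4,M+2]\subseteq[1/\rho,\rho]$. The residual is
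$$\mathbf x-\mathbf m(\mathbf w)=\mathbf x^\circ-\mathbf m(\mathbf w^\circ)-\bar{\mathbf Q}-G^\top G\boldsymbol\Delta,$$
and $\|G^\top G\boldsymbol\Delta\|^2=\|G\boldsymbol\Delta\|^2\le d$. $\square$

The last lemma shows that the Gamma multipliers absorb this residual at a cost exponential in $d$ only, although there are $|E|$ of them. A small shape $\alpha$ is essential for this, and it makes their density fail to be log-concave.

**Lemma 9.** *Let $0<\alpha\le1$ and $\mathbf m,\mathbf x\in[1/\rho,\rho]^E$, with $\alpha\rho^2\|\mathbf x-\mathbf m\|^2\le d$. Then the density of $G(\mathbf m\circ\mathbf t)$ at $G\mathbf x$ is at least $(\alpha/\rho)^{O(d)}$.*

*Proof.* Let $\varphi(a)=a-1-\ln a$. The Gamma density with shape $\alpha$ and mean $m$ is $C_\alpha a^{-1}e^{-\alpha\varphi(a/m)}$, where $C_\alpha$ does not depend on $m$.

*Reduction to the mean.* Let $\bar{\mathbf x}$ minimize $\sum_e\varphi(\bar x_e/m_e)$ among the positive vectors with $G\bar{\mathbf x}=G\mathbf x$. Since $\varphi(a)\le(a-1)^2/a$, the minimum is at most $d/\alpha$. By optimality, $(1/m_e-1/\bar x_e)_e$ lies in the row space of $G$. The ratio of the densities of $\mathbf m\circ\mathbf t$ and $\bar{\mathbf x}\circ\mathbf t$ is therefore constant on the fiber above $G\mathbf x$. Evaluating it at $\bar{\mathbf x}$ shows that it is at least $e^{-d}$.

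Since $a\le2\varphi(a)+2$, any $d$ coordinates of $\bar{\mathbf x}$ have product at most $(4\rho/\alpha)^d$. By Cauchy–Binet,
$$\det\big(G\operatorname{diag}(\bar{\mathbf x})^2G^\top\big)^{1/2}\le(4\rho/\alpha)^d .$$
After orthonormalizing the rows of $G\operatorname{diag}(\bar{\mathbf x})$, it remains to prove the following: *if $A$ has $d$ orthonormal rows, the density $g$ of $A\mathbf t$ at $A\mathbf 1$ is at least $\frac12(\alpha/10)^{3d/2}$.* We may discard the zero columns of $A$, and we write $\mathbf a_e$ for the others.

*Change of variables.* Let $P=\{\mathbf y>0:A\mathbf y=A\mathbf 1\}$. Every $\mathbf t>0$ can be written uniquely as
$$t_e=y_ee^{\langle\mathbf a_e,\boldsymbol\lambda\rangle},\qquad\mathbf y\in P,\quad\boldsymbol\lambda\in\mathbb R^d .$$
Indeed, as in Birch's theorem [3], the condition $\mathbf y\in P$ says that $\boldsymbol\lambda$ minimizes the strictly convex and coercive function $\sum_e\varphi(t_ee^{-\langle\mathbf a_e,\boldsymbol\lambda\rangle})$.

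Put $S_{\mathbf y}=\sum_ey_e\mathbf a_e\mathbf a_e^\top$. Splitting $\mathbb R^E$ into the kernel and the row space of $A$, we find the Jacobian
$$\frac{d\mathbf t}{\prod_e t_e}=\det S_{\mathbf y}\,\frac{d\mathbf y\,d\boldsymbol\lambda}{\prod_e y_e},$$
where $d\mathbf y$ is the Lebesgue measure on $P$. Since $A\mathbf y=A\mathbf 1$, we also have $\alpha\sum\varphi(t_e)=\alpha\sum\varphi(y_e)+U_{\mathbf y}(\boldsymbol\lambda)$, where
$$U_{\mathbf y}(\boldsymbol\lambda)=\alpha\sum_ey_e\big(e^{\langle\mathbf a_e,\boldsymbol\lambda\rangle}-1-\langle\mathbf a_e,\boldsymbol\lambda\rangle\big).$$
Let $f_0$ be the density of $\mathbf t$, so that $g=\int_Pf_0$, and let $Z_{\mathbf y}=\int e^{-U_{\mathbf y}}$. Then $\mathbf y$ has density $f_0(\mathbf y)\,Z_{\mathbf y}\det S_{\mathbf y}$ on $P$. Given $\mathbf y$, the vector $\boldsymbol\lambda$ has density $e^{-U_{\mathbf y}}/Z_{\mathbf y}$.

*The trace of $S_{\mathbf y}$ is usually small.* The function $U_{\mathbf y}$ is convex and vanishes at $0$. Integration by parts gives $\mathbb E\,U_{\mathbf y}\le\mathbb E\langle\boldsymbol\lambda,\nabla U_{\mathbf y}\rangle=d$. Apply Young's inequality
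$$yb\le\big(y\ln(y/t)-y+t\big)+t(e^b-1)$$
to $y_e$, $t_e$ and $b=\|\mathbf a_e\|^2\le1$, and sum over $e$. This yields
$$\operatorname{tr}S_{\mathbf y}\le U_{\mathbf y}(\boldsymbol\lambda)/\alpha+2\sum_et_e\|\mathbf a_e\|^2 .$$
The right side has mean at most $3d/\alpha$. So $\operatorname{tr}S_{\mathbf y}\le6d/\alpha$ with probability at least $1/2$.

*Bounding $Z_{\mathbf y}\det S_{\mathbf y}$.* Let $\kappa_e=\mathbf a_e^\top S_{\mathbf y}^{-1}\mathbf a_e$ and $c_e=y_e\kappa_e$. The $c_e$ are the diagonal entries of a projection of rank $d$, so $c_e\le1$ and $\sum c_e=d$. The vectors $\boldsymbol\theta_e=S_{\mathbf y}^{-1/2}\mathbf a_e/\sqrt{\kappa_e}$ satisfy the hypothesis of (F2). We apply it, in the variable $S_{\mathbf y}^{1/2}\boldsymbol\lambda$, to
$$f_e(b)=\exp\Big(-\frac{\alpha}{\kappa_e}\big(e^{\sqrt{\kappa_e}\,b}-1-\sqrt{\kappa_e}\,b\big)\Big).$$
From $e^a-1-a\ge\frac13\min(a^2,|a|)$ and $\kappa_e\le1/y_e$, we get
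$$\int f_e\le\sqrt{3\pi/\alpha}+6\sqrt{\kappa_e}/\alpha\le\frac{10}{\alpha}\max(1,1/y_e)^{1/2}.$$
Therefore
$$Z_{\mathbf y}\det S_{\mathbf y}\le\Big(\frac{10}\alpha\Big)^d\Big(\det S_{\mathbf y}\prod_e\max(1,1/y_e)^{c_e}\Big)^{1/2}.$$
By Cauchy–Binet, $\ln\det S_{\mathbf y}$ is a convex function of $(\ln y_e)_e$, and its gradient is $(c_e)_e$. The expression under the square root is thus at most
$$\det S_{\max(\mathbf y,1)}\le\det(I+S_{\mathbf y}).$$
This is at most $(7/\alpha)^d$ when $\operatorname{tr}S_{\mathbf y}\le6d/\alpha$. Integrating the density of $\mathbf y$ over that event gives $\frac12\le g\,(10/\alpha)^{3d/2}$. $\square$

*Proof of Theorem 2.* The constants in Lemmas 6 to 8 are absolute and do not involve $\alpha$. We can therefore fix $C_0$ so that, with $\alpha=J^{-C_0}$, every pair $(\mathbf m(\mathbf w),\mathbf x)$ given by Lemma 8 satisfies the hypothesis of Lemma 9.

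Suppose that $g_\sigma>g_0$, and let $\mathbf w^*$, $\mathbf w^\circ$, $F$ and $W^\circ$ be as above. We follow the three steps that define $\nu_1$.

1. By (7), the description consists of $F$ and its true labels under $\sigma$ with probability at least $J^{-O(d)}$.
2. Given this description, Lemmas 7 and 8 show that $\mathbf w\in W^\circ$ with probability at least $J^{-O(d)}/\Psi(\mathbf w^*)$.
3. For each such $\mathbf w$, Lemma 9 shows that the conditional density of $G\mathbf x$ at $\mathbf z$ is at least $J^{-O(d)}$.

Hence $g_1\ge J^{-O(d)}/\Psi(\mathbf w^*)$, and Lemma 6 gives
$$g_\sigma\le g_0+J^{O(d)}g_1 .$$
This inequality is trivial when $g_\sigma\le g_0$, so it holds at every $\mathbf z$. Since $\nu=\frac12(\nu_0+\nu_1)$ and $J=K^{O(1)}$, we conclude that $G\nu_\sigma\le K^{O(d)}G\nu$. $\square$
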